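\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Pac}{\mathcal P_{\mathrm{ac}}}
\newcommand{\AF}{\mathcal A_{\mathcal F}}
\newcommand{\Unif}{\mathcal U}
\newcommand{\Hist}{\mathsf H}
\newcommand{\muB}{\mu_{\mathrm B}}
\newcommand{\reach}{\rightsquigarrow}

\title{A short proof of total variation universality\\ in flow-based generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

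\begin{document}
\maketitle

\begin{abstract}
\'Alvarez-L\'opez, Cheng, Zhang and Li proved that a reversible control system can steer any probability density on $\R^d$ arbitrarily close to any other in total variation, provided its flows approximate monotone maps of one coordinate and monotone shears. We give a short, self-contained proof of this theorem. Shears move the cells of a histogram into a single row, and the distribution function of the row then makes the density uniform. Each operation needs one elementary estimate, and the argument is the same in every dimension $d\ge2$. We also show that reversibility cannot be dropped, but can be replaced by allowing decreasing shears.

\medskip
\noindent\textbf{Keywords:} Normalizing flows, controllability, universal approximation, total variation distance, shears, histograms.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

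A flow-based generative model draws a point from a base law $\muB$ and moves it along a differential equation
\begin{equation*}
\dot x(t)=f_t(x(t)),\qquad f_t\in\mathcal F,
\end{equation*}
where the family $\mathcal F$ of vector fields is fixed by the architecture~\cite{Chen}. If $\Phi$ is the resulting flow map, the output has law $\Phi_\#\muB$. Deciding which targets $\mu_\star$ can be approximated by such laws is a controllability problem. In total variation ($\TV$) it is not enough to place each particle accurately, because the error also depends on how $\Phi$ changes volume.

\'Alvarez-L\'opez, Cheng, Zhang and Li~\cite[Thm.~4.7]{ACZL} found a criterion that does not depend on the architecture. It suffices that the flow maps form a group and approximate two kinds of transformations: monotone maps of one coordinate, and shears with a monotone profile. Their proof matches the source to the target one coordinate at a time, so the work of changing volume is repeated for each coordinate. This suggests the following question:

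\smallskip
\noindent\emph{Can shears alone reduce the problem to dimension one, before any volume is changed?}
\smallskip

\noindent\emph{Related work. Total variation control.}
For ReLU fields, Ruiz-Balet and Zuazua~\cite{RZ} proved $\TV$-universality by induction on the dimension. Piecewise constant approximations, shears, and the use of time reversal to pass through a uniform law all appear there. Their result was extended to relative entropy in~\cite{AGR}, and it inspired the abstract criterion of~\cite{ACZL}. The latter paper also observes that shear profiles need only be approximated in $L^1$. Geshkovski and Ruiz-Balet~\cite[Prop.~2.3]{GR} line up the simplices of a triangulation along one axis, so that a map of one coordinate accounts for all changes of volume. This is the closest geometric precedent for our argument. They realize the volume-preserving factors by approximating them with permutations of cubes, which they decompose into swaps performed by ReLU flows. Criteria that assume Sobolev approximation of the whole transport map are given in~\cite{Ishikawa}.

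\noindent\emph{Flows on lattices.}
In work on lossless compression, van den Berg et al.~\cite[Lems.~1--2]{IDF} showed that integer shears flatten a finitely supported distribution on $\Z^d$ onto one axis, with two shears for each coordinate removed. The combinatorial step of our proof is their construction. Koehler, Mehta and Risteski~\cite{KMR} use a related lattice encoding to prove Wasserstein universality of affine couplings. The correspondence between lattice distributions and histograms is known as uniform dequantization; see~\cite{Theis}.

\smallskip
\noindent\emph{Our contributions.}
We show that the lattice construction can be carried out in $\TV$ under the hypotheses of~\cite[Thm.~4.7]{ACZL}, and that this proves the theorem. The source and the target are sent separately to one uniform law. Hence there are no conditional distributions to match, no strip masses to equalize, no rearrangements to glue, and no errors to track through an induction. Aiming at a uniform law also replaces the stability estimate for $\mathsf{BV}$ densities and $C^{1,1}$ maps~\cite[Lem.~C.2]{ACZL} by a single change of variables. The proof uses only textbook real analysis and quotes no result from the works above. The two Wasserstein equivalences~\cite[Thms.~3.3 and~3.8]{ACZL} already have short proofs, and we do not revisit them.

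\smallskip
\noindent\emph{Notation.}
The coordinates of $x\in\R^d$ are $x^{(1)},\dots,x^{(d)}$, and $e_1,\dots,e_d$ is the standard basis. The Lebesgue measure of a set $E$ is $|E|$, and $\Unif(E)$ is the uniform law on $E$. The absolutely continuous probability measures form the class $\Pac(\R^d)$. On $\R$ we use the same symbol for a density and the measure it defines. For finite Borel measures, $|\mu-\nu|_{\TV}\coloneqq\sup_E|\mu(E)-\nu(E)|$. When both have densities, this is at most the $L^1$ distance between them.

\section{Setup and main result}

A \emph{control family} $\mathcal F$ is a set of globally Lipschitz vector fields on $\R^d$. A map is \emph{attainable} if it is a finite composition of positive-time flows of fields in $\mathcal F$. The set $\AF$ of attainable maps is closed under composition and consists of bi-Lipschitz homeomorphisms.

\begin{theorem}[{\cite[Thm.~4.7]{ACZL}}]\label{thm:main}
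Let $d\ge2$, and suppose that the control family $\mathcal F$ has the following properties.
\begin{enumerate}[label=\textup{\textbf{(A\arabic*)}},ref=\textup{(A\arabic*)},start=0,leftmargin=*]
\item\label{A0} The inverse of an attainable map is attainable.
\item\label{A1} Given an index $j$, a nondecreasing $\alpha\in W^{1,1}_{\mathrm{loc}}(\R)$, a compact interval $I$ and $\delta>0$, some attainable map replaces $x^{(j)}$ by $\phi(x^{(j)})$ and fixes the other coordinates, where $\|\phi-\alpha\|_{W^{1,1}(I)}<\delta$.
\item\label{A2} Given indices $i\ne j$, a continuous, nondecreasing, piecewise affine $\beta:\R\to\R$, a compact interval $J$ and $\delta>0$, some shear $x\mapsto x+\psi(x^{(i)})e_j$ with $\|\psi-\beta\|_{L^1(J)}<\delta$ is attainable.
\end{enumerate}
Then
\begin{equation}\label{eq:universal}
\inf_{\Phi\in\AF}|\Phi_\#\muB-\mu_\star|_{\TV}=0
\qquad\text{for all }\muB,\mu_\star\in\Pac(\R^d).
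\end{equation}
\end{theorem}

In~\cite{ACZL} the conclusion is called the $\TV$-UAP on $\Pac(\R^d)$. It is phrased there for targets that are $\TV$-limits of images of $\muB$ under Lipschitz flows. These images vanish on Lebesgue null sets, and so do their limits. Thus \eqref{eq:universal} covers every such target.

Section~\ref{sec:TV} describes the construction, and Section~\ref{sec:discussion} examines the hypotheses. The complete proof of Theorem~\ref{thm:main} is Appendix~\ref{app:TV}.

\section{Total variation distance}\label{sec:TV}

We write
\begin{equation*}
\mu\reach\nu\qquad\text{if}\qquad\inf_{\Phi\in\AF}|\Phi_\#\mu-\nu|_{\TV}=0.
\end{equation*}
The following lemma lets us combine approximations without recording their errors.

\begin{lemma}\label{lem:relation}
The relation $\reach$ is transitive, and it is preserved under $\TV$-limits of both arguments. Under \ref{A0} it is symmetric.
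\end{lemma}

\subsection{One-dimensional case}

A density on the line is sent to $\Unif([0,1])$ by its distribution function. This classical fact is stable under $W^{1,1}$ perturbations of the map, because an increasing Lipschitz map sends its own derivative to Lebesgue measure on its image.

\begin{lemma}\label{lem:line}
Assume \ref{A1}. Let $g$ be a compactly supported probability density on $\R$, and let $\eta$ be a probability measure on $\R^{d-1}$. Then $g\otimes\eta\reach\Unif([0,1])\otimes\eta$.
\end{lemma}

\subsection{Multi-dimensional case}

\begin{definition}[Histogram]
Fix a mesh $h>0$, and let $Q_k\coloneqq h(k+[0,1)^d)$ be the cell with label $k\in\Z^d$. The \emph{histogram} of a random label $K$, taking finitely many values in $\Z^d$, is
\begin{equation*}
\Hist(K)\coloneqq\sum_k\mathbb P(K=k)\,\Unif(Q_k).
\end{equation*}
\end{definition}

A shear that shifts each slab of the grid by a whole number of cells only relabels the histogram. Such a shear is in general discontinuous, but \ref{A2} is enough to approximate its effect.

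\begin{lemma}\label{lem:shear}
Assume \ref{A2}. If $i\ne j$ and $q:\Z\to\Z$ is nondecreasing, then
\begin{equation*}
\Hist(K)\reach\Hist\bigl(K+q(K^{(i)})e_j\bigr).
\end{equation*}
\end{lemma}

Theorem~\ref{thm:main} now follows in three steps.
\begin{enumerate}[label=\textbf{(S\arabic*)},leftmargin=*]
\item \textbf{Forming a row:} Store $K^{(j)}$ in the first coordinate as a leading digit in a large base, then use this digit to erase $K^{(j)}$. Doing so for $j=2,\dots,d$ leaves a single row of cells (Figure~\ref{fig:row}).
\item \textbf{Levelling the row:} A row is a product measure. By Lemma~\ref{lem:line}, it can be steered to a uniform law that depends only on the mesh.
\item \textbf{Passing to the limit:} Approximate $\muB$ and $\mu_\star$ by histograms with a common mesh.
\end{enumerate}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=.48cm,y=.48cm]
\foreach \px/\py/\tone in {-1/-1/12,0/-1/35,1/-1/22,-1/0/48,0/0/75,1/0/30,-1/1/8,0/1/55,1/1/40}{
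  \filldraw[fill=blue!\tone] (\px,\py) rectangle ++(1,1);
  \filldraw[fill=blue!\tone] ({9+(\px)+3*(\py)},\py) rectangle ++(1,1);
  \filldraw[fill=blue!\tone] ({21+(\px)+3*(\py)},0) rectangle ++(1,1);
}
\draw[->,thick] (2.7,.5)--(4.7,.5);
\draw[<-,thick] (14.3,.5)--(16.3,.5);
\node at (.5,-2) {$(K^{(1)},K^{(2)})$};
\node at (9.5,-2) {$(M,K^{(2)})$};
\node at (21.5,-2) {$(M,0)$};
\end{tikzpicture}
\caption{Step (S1) for $d=2$, with $M=K^{(1)}+3K^{(2)}$. Shading indicates mass. Both arrows are shears with nondecreasing profiles, and the second is traversed backwards.}
\label{fig:row}
\end{figure}

\section{Discussion}\label{sec:discussion}

\subsection{Weaker approximation hypotheses}

The proof uses \ref{A1} only for $j=1$ and piecewise affine $\alpha$, and \ref{A2} only when $i=1$ or $j=1$. It is therefore enough that the system can change volume along one coordinate. We claim no gain in the cost of the control, since the number of cells in the row is typically exponential in $d$.

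\subsection{The role of inversion}\label{ss:inversion}

Reversibility serves mainly to supply shears with decreasing profiles. The next result makes this precise. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:inversion}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Let $d\ge1$. If \ref{A1} holds, and \ref{A2} holds for nonincreasing as well as nondecreasing $\beta$, then \eqref{eq:universal} holds.
\item For each $d\ge2$, some control family satisfies \ref{A1} and \ref{A2} but not \eqref{eq:universal}.
\end{enumerate}
\end{proposition}

For $d=1$ there are no shears, and part (i) recovers~\cite[Prop.~4.5]{ACZL}.

\appendix

\section{Proofs of Section~\ref{sec:TV} (total variation)}\label{app:TV}

\begin{proof}[Proof of Lemma~\ref{lem:relation}]
A homeomorphism permutes the Borel sets, so pushing forward by it preserves $\TV$ distances. The three claims follow, in order, from
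\begin{align*}
|(\Psi\circ\Phi)_\#\mu-\lambda|_{\TV}&\le|\Phi_\#\mu-\nu|_{\TV}+|\Psi_\#\nu-\lambda|_{\TV},\\
|\Phi_\#\mu-\nu|_{\TV}&\le|\mu-\mu_n|_{\TV}+|\Phi_\#\mu_n-\nu_n|_{\TV}+|\nu_n-\nu|_{\TV},\\
|\Phi_\#\mu-\nu|_{\TV}&=|(\Phi^{-1})_\#\nu-\mu|_{\TV}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Let $I=[a,b]$ contain the support of $g$. Apply \ref{A1} with $j=1$ to $\alpha(s)=\int_{-\infty}^s g$. This gives attainable maps $(s,z)\mapsto(\phi_n(s),z)$ on $\R\times\R^{d-1}$ with $\phi_n\to\alpha$ in $W^{1,1}(I)$, and hence uniformly on $I$. In particular,
\begin{equation*}
\|\phi_n'-g\|_{L^1(I)}\to0,\qquad\phi_n(a)\to0,\qquad\phi_n(b)\to1.
\end{equation*}
Each $\phi_n$ is a bi-Lipschitz homeomorphism of $\R$. For large $n$ it is increasing, since $\phi_n(a)<\phi_n(b)$. By change of variables it sends the density $\phi_n'\mathbf 1_I$ to the density $\mathbf 1_{[\phi_n(a),\phi_n(b)]}$. Therefore
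\begin{equation*}
|(\phi_n)_\#g-\Unif([0,1])|_{\TV}\le\|g-\phi_n'\|_{L^1(I)}+|\phi_n(a)|+|\phi_n(b)-1|\to0.
\end{equation*}
By Fubini's theorem, taking the product with $\eta$ does not increase this distance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shear}]
Let $J$ be a compact interval containing the $i$-th projection of $Q_k$ for every value $k$ of $K$. The step function $\beta(s)=h\,q(\lfloor s/h\rfloor)$ is nondecreasing. Replacing its jumps by steep ramps approximates it in $L^1(J)$ by profiles allowed in \ref{A2}. So for every $\delta>0$ there is an attainable shear $S(x)=x+\psi(x^{(i)})e_j$ with $\|\psi-\beta\|_{L^1(J)}<\delta$.

Fix a value $k$ of $K$, and put $k'=k+q(k^{(i)})e_j$. The line through $x\in Q_k$ parallel to $e_j$ meets $S(Q_k)$ and $Q_{k'}$ in two intervals of length $h$, offset by $\psi(x^{(i)})-\beta(x^{(i)})$. Integrating over these lines gives $|S(Q_k)\setminus Q_{k'}|\le h^{d-2}\delta$. Since $S$ preserves Lebesgue measure,
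\begin{equation*}
|S_\#\Unif(Q_k)-\Unif(Q_{k'})|_{\TV}=h^{-d}\,|S(Q_k)\setminus Q_{k'}|\le\delta/h^2.
\end{equation*}
Average over $k$ with weights $\mathbb P(K=k)$, and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:relation}, the relation $\reach$ is symmetric and transitive.

\smallskip
\noindent\textbf{(S1) Forming a row.}
Let $\Hist(K)$ be a histogram of mesh $h$, and let $j\ge2$. Choose an integer $N>2\max|K^{(1)}|$ and set
\begin{equation*}
M\coloneqq K^{(1)}+NK^{(j)},\qquad\text{so that}\qquad K^{(j)}=\lfloor M/N+1/2\rfloor.
\end{equation*}
Displaying only coordinates $1$ and $j$, consider the relabelings
\begin{equation}\label{eq:digits}
(K^{(1)},K^{(j)})\ \longrightarrow\ (M,K^{(j)})\ \longleftarrow\ (M,0).
\end{equation}
Lemma~\ref{lem:shear} applies to the first with $q(m)=Nm$, and to the second with $q(m)=\lfloor m/N+1/2\rfloor$. By symmetry and transitivity, $\Hist(K)\reach\Hist(K')$, where $K'$ has $j$-th coordinate zero and agrees with $K$ outside coordinates $1$ and $j$. Doing this for $j=2,\dots,d$ gives $\Hist(K)\reach\Hist(Le_1)$ for a random integer $L$ with finitely many values.

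\smallskip
\noindent\textbf{(S2) Levelling the row.}
We have $\Hist(Le_1)=g\otimes\Unif([0,h]^{d-1})$ with $g(s)=h^{-1}\mathbb P(L=\lfloor s/h\rfloor)$. Lemma~\ref{lem:line} then yields
\begin{equation*}
\Hist(K)\reach\Unif\bigl([0,1]\times[0,h]^{d-1}\bigr).
\end{equation*}
The right-hand side does not depend on $K$. Hence $\mu\reach\nu$ for any two histograms $\mu,\nu$ of the same mesh.

\smallskip
\noindent\textbf{(S3) Passing to the limit.}
Step functions on dyadic cubes are dense in $L^1(\R^d)$. Taking positive parts and normalizing, we obtain histograms $\mu_n\to\muB$ and $\nu_n\to\mu_\star$ in $\TV$. After subdividing the coarser grid, $\mu_n$ and $\nu_n$ have the same mesh, so $\mu_n\reach\nu_n$. Lemma~\ref{lem:relation} gives $\muB\reach\mu_\star$.
\end{proof}

\section{Proofs of Subsection~\ref{ss:inversion}}

\begin{proof}[Proof of Proposition~\ref{prop:inversion}]
\textbf{Case (i).}
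The proof of Lemma~\ref{lem:shear} now applies to $-q$ as well, so both arrows in \eqref{eq:digits} can be reversed. The only other use of symmetry was to reverse Lemma~\ref{lem:line} for step densities $g$. It remains to prove directly that $\Unif([0,1])\otimes\eta\reach g\otimes\eta$, where the factor $\eta$ is omitted if $d=1$.

Since $\reach$ passes to limits, we may assume that the step density $g$ is positive on a compact interval $I$ and zero elsewhere. Let $\alpha:[0,1]\to I$ be the inverse of its distribution function, extended to $\R$ by constants. On $[0,1]$, the map $\alpha$ is piecewise affine and strictly increasing, and $(g\circ\alpha)\alpha'=1$ almost everywhere. Use \ref{A1} to choose $\phi_n\to\alpha$ in $W^{1,1}([0,1])$. For large $n$, the map $\phi_n$ is increasing and
\begin{equation*}
(\phi_n)_\#\bigl((g\circ\phi_n)\,\phi_n'\,\mathbf 1_{[0,1]}\bigr)=g\,\mathbf 1_{[\phi_n(0),\phi_n(1)]}.
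\end{equation*}
The right-hand side tends to $g$ in $L^1$. On $[0,1]$ we have $\phi_n'\to\alpha'$ in $L^1$, while $g\circ\phi_n\to g\circ\alpha$ boundedly outside a finite set. So the density being pushed forward tends to $\mathbf 1_{[0,1]}$ in $L^1$. Thus $(\phi_n)_\#\Unif([0,1])\to g$ in $\TV$, and we take the product with $\eta$.

\medskip
\noindent\textbf{Case (ii).}
Let $\mathcal F$ consist of the fields $x\mapsto u(x^{(i)})e_j$ with $u:\R\to\R$ Lipschitz, where $u$ must be nondecreasing if $i\ne j$. Time-one flows of the fields with $i\ne j$ give \ref{A2}.

We check \ref{A1} as in~\cite[Lems.~A.4--A.5]{ACZL}. Approximating $\alpha'$ in $L^1(I)$ by positive step functions reduces the matter to strictly increasing, piecewise affine $\alpha$. The time-one flow of $u(s)=c(s-z)_+$ fixes $(-\infty,z]$ and has slope $e^c$ on $(z,\infty)$. Hence a translation, followed by one such flow for each affine piece from left to right, reproduces $\alpha$ on $I$.

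Every positive-time flow of a field in $\mathcal F$ preserves the coordinatewise order on $\R^d$, and so does every $\Phi\in\AF$. We use Harris' inequality in the form of~\cite[Thm.~2.1]{EPW}: under a product probability measure, two bounded Borel functions that are nondecreasing in each variable have nonnegative covariance. Take $\muB=\Unif([-1,1]^d)$ and $E_i=\{x:x^{(i)}>0\}$. Applied to $\mathbf 1_{E_1}\circ\Phi$ and $\mathbf 1_{E_2}\circ\Phi$, the inequality shows that $\nu=\Phi_\#\muB$ satisfies
\begin{equation*}
\nu(E_1\cap E_2)\ge\nu(E_1)\,\nu(E_2).
\end{equation*}
This inequality passes to $\TV$-limits. It fails for the uniform law on $\{x\in[-1,1]^d:x^{(1)}x^{(2)}<0\}$, where the left side is $0$ and the right side is $1/4$.
\end{proof}

\end{document}
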